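\documentclass{article}
\usepackage[letterpaper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Wmax}{W_{\max}}
\newcommand{\Wavg}{W_{\mathrm{avg}}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\lcp}{lcp}
\DeclareMathOperator{\lev}{lev}

\title{How Many Latent Variables Do Equilibrium Approximators Need?}
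\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equilibrium approximator is a network that predicts a Nash equilibrium from the payoffs of a game. It may be feedforward, or it may contain a layer that solves a fixed-point equation in $k$ latent variables. We study its exploitability in the worst case over games and fixed points, and prove two sharp results for games with $n$ players and $m$ actions each. First, exploitability below $1/8$ is attainable if and only if $k\ge(n-1)(m-1)$, and in that case every positive accuracy is attainable. Second, if $n-1\le k=o(m)$, the optimal exploitability converges as $m\to\infty$ to
\[
c_n=1-\frac2n+\frac{2^{1-n}}{n},
\]
which is $1/4$, $5/12$ and $17/32$ for two, three and four players. When exploitability is averaged over the players, the same constant is also the exact limit for feedforward networks. The lower bounds assume only continuity, while all the upper bounds are attained by permutation-equivariant architectures. Equivariance therefore costs no worst-case accuracy in either regime.
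\end{abstract}

\section{Introduction}

Renaming the actions of a game renames its Nash equilibria (NE). Networks that predict equilibria from payoffs are often built to respect this symmetry \citep{marris2022,liu2024}. \citet{duan2023equi} asked whether that design is beneficial. For correlated and coarse correlated equilibria, they showed that averaging an approximator over permutations cannot increase its expected exploitability on a permutation-invariant distribution. Their argument uses convexity, so for NE it covers only constant-sum bimatrix games and approximators that already have part of the symmetry. They also showed that equivariant NE approximators miss some equilibria.

This leaves a basic question about general-sum games. How accurate can an NE approximator be, and can an equivariant one be equally accurate? We study the question for guarantees that hold on every game, or equivalently under every shift of the test distribution. Besides feedforward networks, we allow networks with an implicit layer, whose latent state solves a fixed-point equation \citep{bai2019,mckenzie2021}. Such a layer can contain the whole equilibrium problem, so it saves work only if it is smaller than that problem. We therefore measure an approximator by its number $k$ of latent variables and leave every other resource unlimited.

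\subsection{Our Contributions}

Consider $n$ players with $m$ actions each and payoffs in $[0,1]$. Throughout the paper,
\begin{equation}\label{eq:cn}
c_n=\frac{n-2+2^{1-n}}{n}=\int_{1/2}^1(n-1)s^{n-2}(2s-1)\,ds .
\end{equation}
Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Latent dimension & Exploitability & Optimal worst-case value & Reference\\
\midrule
$0\le k=o(m)$ & average over players & $c_n-o(1)$ & Theorems~\ref{thm:upper} and~\ref{thm:barrier}\\
$n-1\le k=o(m)$ & maximum over players & $c_n-o(1)$ & Theorems~\ref{thm:upper} and~\ref{thm:barrier}\\
$k<(n-1)(m-1)$ & maximum over players & at least $1/8$ & Theorem~\ref{thm:dimension}\\
$k\ge(n-1)(m-1)$ & either & $0$ & Lemma~\ref{lem:logit}\\
\bottomrule
\end{tabular}
\caption{The infimum of the worst-case exploitability. Asymptotics are for fixed $n$ and $m\to\infty$. Each row holds both for general and for equivariant approximators.}
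\label{tab:results}
\end{table}

Our first result is the exact latent dimension of the equilibrium problem. One can always eliminate one player by substituting a smoothed best response, which leaves $(n-1)(m-1)$ unknowns. We prove that no continuous architecture can eliminate even one more unknown without incurring exploitability $1/8$. The result holds for all finite sizes, including unequal action sets.

Our second result is the exact accuracy of small approximators for every number of players. An equivariant feedforward network of depth $O(n^4\delta^{-2}\log m)$, with no trained parameters, has average exploitability at most $c_n+\delta$ on every game. Adding $n-1$ latent variables gives this bound for each player. Conversely, any constant improvement on $c_n$ requires $\Omega(m)$ latent variables.

Both lower bounds come from a topological form of orbit averaging. We present a symmetric game to the approximator in a continuum of encodings. A Borsuk--Ulam argument then finds an encoding on which an arbitrary approximator behaves as an equivariant one would. In this way the inability to break symmetry, which \citet{duan2023equi} identified as a drawback of equivariance, becomes an obstruction for all small approximators.

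\subsection{Further Related Work}

The closest work is \citet{duan2023equi}, from which we take the notions of equivariance and the use of games with automorphisms as hard instances. That paper and \citet{duan2023learn} bound the generalization gap of NE approximators. We bound the error that remains with unlimited data. Differentiable equilibrium layers appear in \citet{ling2018} and \citet{mckenzie2021}, and \citet{liu2025} study which single-valued maps implicit models can represent.

It is classical that exact NE cannot be selected continuously, and \citet{kohlberg1986} describe the topology of the equilibrium graph. \citet{milionis2023} and \citet{soleymani2026} prove topological obstructions to learning dynamics within a fixed game. \citet{dym2024} prove obstructions to continuous canonicalization under group actions. These works do not determine optimal errors or latent dimensions.

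Polynomial-time algorithms achieve exploitability $1-1/n$ \citep{briest2008,bosse2010}, with recent improvements for many players by \citet{tang2026}. For two players, the guarantee $1/3+\delta$ of \citet{deligkas2023} was improved to about $0.30954+\delta$ by \citet{li2026}. Algorithms may branch discontinuously, so our lower bounds do not apply to them. The difference is substantial. The two-dimensional Brouwer problem is PPAD-complete \citep{chen2009}, so two variables suffice for a reduction that may read the bits of the payoffs. We show that a reduction continuous in the payoffs needs $(n-1)(m-1)$.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:equi} defines equivariance for implicit approximators and states the topological lemma. Section~\ref{sec:benefits} gives the equivariant constructions, and Section~\ref{sec:limits} gives the matching lower bounds. Section~\ref{sec:conclusion} lists what remains open. Complete proofs are in the appendices.

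\section{Preliminary}\label{sec:prelim}

\subsection{Game Theory}

\paragraph{Normal-Form Game}
There are $n\ge2$ players, and player $i$ has an action set $\Aa_i$ of size $m_i\ge2$. Let $\Aa=\prod_i\Aa_i$, and write
\[
m=\min_i m_i,\qquad M=\max_i m_i,\qquad k^*=\sum_{i=1}^n(m_i-1)-(M-1).
\]
A game is a tuple $u=(u_i)_{i\in[n]}$ of functions $u_i:\Aa\to[0,1]$, and $\Uu$ is the set of all games. We extend each $u_i$ multilinearly to $\prod_j\RR^{\Aa_j}$. On product strategies $\sigma\in\prod_j\Delta\Aa_j$, this extension is the expected payoff.

\paragraph{Exploitability}
The exploitability of player $i$ is
\[
\Ee_i(\sigma,u)=\max_{a_i\in\Aa_i}u_i(a_i,\sigma_{-i})-u_i(\sigma).
\]
The profile $\sigma$ is an $\epsilon$-NE if $\max_i\Ee_i(\sigma,u)\le\epsilon$. The sum $\sum_i\Ee_i(\sigma,u)$ is known as \textsc{NashConv}.

\paragraph{Notation}
We write $\softmax(v)_a=e^{v_a}/\sum_be^{v_b}$ and $x_+=\max\{x,0\}$. The Euclidean projection onto a compact convex set $C$ is $\Pi_C$. It satisfies
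\begin{equation}\label{eq:proj}
x=\Pi_C(x+v)\quad\Longleftrightarrow\quad x\text{ maximizes }\langle v,\cdot\rangle\text{ on }C .
\end{equation}

\subsection{Equilibrium Approximator}

\begin{definition}[Approximator and latent dimension]
An \emph{NE approximator} is a triple $f=(Z,T,g)$. The latent space $Z$ is a nonempty compact convex subset of a Euclidean space. The update $T:\Uu\times Z\to Z$ and the readout $g:\Uu\times Z\to\prod_i\Delta\Aa_i$ are continuous. The set of outputs on a game $u$ is
\[
f(u)=\{g(u,z): z\in Z,\ T(u,z)=z\}.
\]
The \emph{latent dimension} of $f$ is the dimension $k$ of the affine hull of $Z$, which we identify with $\RR^k$.
\end{definition}

The set $f(u)$ is nonempty by Brouwer's theorem. The case $k=0$ consists of all continuous maps from games to strategies. It includes feedforward networks of any size with continuous layers, and continuous solvers unrolled for a fixed number of steps. A layer whose fixed point is always unique is itself a continuous map, so it need not be counted in $k$. Several implicit layers combine into one whose dimension is the sum of theirs.

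\begin{definition}[Worst-case exploitability]
For an approximator $f$, let
\[
\Wmax(f)=\sup_{u\in\Uu,\ \sigma\in f(u)}\ \max_i\Ee_i(\sigma,u),
\qquad
\Wavg(f)=\sup_{u\in\Uu,\ \sigma\in f(u)}\ \frac1n\sum_i\Ee_i(\sigma,u).
\]
\end{definition}

Clearly $\Wavg(f)\le\Wmax(f)$. As in a reduction to Brouwer's problem, the guarantee must hold whichever fixed point the solver returns. Asking for only one good fixed point would be vacuous: one could take $Z=[0,1]$, let $T(u,z)=z$, and let $g$ be a space-filling curve.

\section{Equivariant Implicit Approximator}\label{sec:equi}

Let $\Gg$ be the product of the permutation groups of $\Aa_1,\dots,\Aa_n$. An element $\rho=(\rho_i)_i$ acts on games by $(\rho u)_i(a)=u_i(\rho^{-1}a)$ and on strategies by $(\rho\sigma)_i(a_i)=\sigma_i(\rho_i^{-1}a_i)$. These actions preserve exploitability: $\Ee_i(\rho\sigma,\rho u)=\Ee_i(\sigma,u)$.

\begin{definition}[Equivariance]
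An approximator $(Z,T,g)$ is \emph{equivariant} if $\Gg$ acts affinely on $Z$ and, for all $\rho$, $u$ and $z$,
\[
T(\rho u,\rho z)=\rho T(u,z),\qquad g(\rho u,\rho z)=\rho g(u,z).
\]
It has \emph{invariant latents} if the action on $Z$ is trivial.
\end{definition}

For $k=0$, this is the conjunction of player-permutation-equivariance and opponent-permutation-invariance in \citet{duan2023equi}. In general it implies $f(\rho u)=\rho f(u)$ as sets.

\subsection{Orbit Averaging}

Averaging over an orbit makes a map symmetric, but an average of equilibria need not be an equilibrium. Likewise, a fixed point of an averaged update need not be fixed by any of the original updates. The next lemma avoids both problems. If there are enough inputs to choose from, then on some orbit the quantities being averaged are already equal.

\begin{lemma}\label{lem:orbit}
Let $\Gamma=\ZZ_2^d$ act freely and simplicially on a finite $(N-1)$-connected simplicial complex $\Omega$. Let $K$ be a compact convex set of finite positive dimension, and let $G:\Omega\times K\to K$ and $\psi:\Omega\times K\to\RR^r$ be continuous. If $(2^d-1)r\le N$, then there is $(\omega,y)\in\Omega\times K$ such that
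\[
y=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}G(\gamma\omega,y)
\qquad\text{and}\qquad
\psi(\gamma\omega,y)=\psi(\omega,y)\quad\text{for all }\gamma\in\Gamma .
\]
\end{lemma}

Here $(-1)$-connected means nonempty. Without the variable $y$, this is the known Borsuk--Ulam theorem for elementary abelian groups \citep{fadell1988,volovikov1996}. Our proof combines the standard Euler class argument for that theorem with the degree argument for Brouwer's theorem, in the spirit of \citet{dold1988}. It is given in Appendix~\ref{app:orbit}.

\section{Theoretical Analysis of Benefits}\label{sec:benefits}

This section constructs the equivariant approximators that Section~\ref{sec:limits} shows to be optimal.

\subsection{Benefits with Few Latent Variables}

Algorithm~\ref{alg:net} builds each strategy in $L$ equal installments. When a fraction $s$ of the probability has been placed, each player scores her actions with weight $s$ on her own payoff and weight $-(1-s)$ on the payoffs of the others. Thus the players begin by harming each other and end by best responding.

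\begin{algorithm}[h]
\caption{The equivariant network $x(u,\lambda)$}
\label{alg:net}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A game $u$ and player weights $\lambda\in\Delta[n]$
\STATE {\bfseries Parameters:} Depth $L$ and temperature $\tau>0$
\STATE $x_j\gets0\in\RR^{\Aa_j}$ for all $j$
\FOR{$s=0,\frac1L,\dots,\frac{L-1}{L}$}
\STATE $h_j(a)\gets s\lambda_ju_j(a,x_{-j})-(1-s)\sum_{i\ne j}\lambda_iu_i(a,x_{-j})$ for all $j$ and $a\in\Aa_j$
\STATE $q_j\gets\softmax(h_j/\tau)$ for all $j$
\STATE $x_j\gets x_j+q_j/L$ for all $j$
\ENDFOR
\STATE {\bfseries Output:} $x=(x_1,\dots,x_n)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1]$, $\tau=\delta/(2n\ln M)$ and $L\ge4n^4\delta^{-2}\ln M$. For every game $u$ and all $\lambda\in\Delta[n]$,
\begin{equation}\label{eq:weighted}
\sum_i\lambda_i\,\Ee_i(x(u,\lambda),u)\le c_n+\delta .
\end{equation}
Consequently:
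\begin{enumerate}
\item There is an equivariant approximator $f$ with $k=0$ and $\Wavg(f)\le c_n+\delta$.
\item There is an equivariant approximator $f$ with invariant latents, $k=n-1$, and $\Wmax(f)\le c_n+\delta$.
\end{enumerate}
\end{theorem}

The proof tracks a log-sum-exp potential of the kind used for smooth fictitious play \citep{hofbauer2002}. Subtracting the opponent's payoff goes back to the use of the difference game by \citet{bosse2010}. The moving weights $s$ and $1-s$ cancel all terms of the derivative that involve only one installment, and the remaining terms are bounded by the integrand of \eqref{eq:cn}. See Appendix~\ref{app:upper}.

\subsection{Benefits with Many Latent Variables}

With $k^*$ latent variables, an implicit layer can compute the logit equilibria of \citet{mckelvey1995}. The following observation is elementary, and we record it for comparison with Theorem~\ref{thm:dimension}.

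\begin{lemma}\label{lem:logit}
For every $\epsilon>0$ there is an equivariant approximator $f$ of latent dimension $k^*$ with $\Wmax(f)\le\epsilon$.
\end{lemma}

\section{Theoretical Analysis of Limitations}\label{sec:limits}

We now show that giving up equivariance improves neither construction.

\subsection{Latent Dimension}

\begin{theorem}\label{thm:dimension}
Every approximator $f$ of latent dimension less than $k^*$ has $\Wmax(f)\ge1/8$.
\end{theorem}

The hard instances are coordination games with two conventions, $+$ and $-$. We construct a sphere of dimension $k^*-1$ whose points are ways to encode the conventions as actions. Antipodal encodings give the same payoff table and exchange the conventions, so no output can favor $+$ under both. We then move every action gradually toward $+$. Lemma~\ref{lem:orbit} produces a fixed point at which the output has moved only partway, and there some player gains $1/8$ by completing the move. See Appendix~\ref{app:dimension}.

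\subsection{Approximation}

When the latent dimension is small compared with $m$, the loss rises from $1/8$ to $c_n$.

\begin{theorem}\label{thm:barrier}
Let $d\ge1$ be an integer, and let $f$ be an approximator of latent dimension $k$. Suppose that either
\begin{enumerate}
\item[(a)] $m\ge4^d(k+nd)$, or
\item[(b)] $m\ge2^d$ and $f$ is equivariant with invariant latents.
\end{enumerate}
Then
\[
\Wmax(f)\ \ge\ \Wavg(f)\ \ge\ c_n-\frac{n^2}{d+1}.
\]
\end{theorem}

In the hard instances, each player chooses a string of $d$ bits. The pair with the longest common prefix wins, provided the prefix is long enough. Flipping one bit in all strings is a symmetry of this game. We use the $d$ symmetries to force an output in which the number of leading zeros, averaged over the players, is uniformly distributed. At most two players can win at once, yet many could win by deviating to the all-zero string. Optimizing the required prefix length gives exactly $c_n$ in the limit. See Appendix~\ref{app:barrier}.

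Case (b) places no bound on $k$. An equivariant design can therefore beat $c_n$ on large games only if permutations act nontrivially on its latent state, as they do in Lemma~\ref{lem:logit}.

Combining the upper and lower bounds gives the following.

\begin{corollary}\label{cor:main}
Each statement below holds for the class of all approximators and for the class of equivariant approximators.
\begin{enumerate}
\item For $0<\epsilon<1/8$, the least latent dimension that allows $\Wmax\le\epsilon$ is exactly $k^*$.
\item Fix $n$, let $m\to\infty$, and let $k=o(m)$. The infimum of $\Wavg$ over latent dimension at most $k$ tends to $c_n$. If $k\ge n-1$, so does the infimum of $\Wmax$.
\item Fix $n$ and $\epsilon>0$, and give every player $m$ actions. The least latent dimension that allows $\Wmax\le\epsilon$ is at most $n-1$ if $\epsilon>c_n$, and is $\Theta(m)$ if $\epsilon<c_n$.
\end{enumerate}
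\end{corollary}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the number of latent variables that an accurate NE approximator needs, and the accuracy available with sublinearly many. Equivariant architectures are optimal in both respects. The results concern the worst case, so they are compatible with small expected error on a fixed distribution. They show that a small approximator cannot keep such an error under arbitrary distribution shift.

Two quantities are not determined here. For $k<n-1$ we found the limiting optimum of $\Wavg$, but for $\Wmax$ we proved only the lower bound $c_n$. When $k$ is proportional to $m$ and less than $k^*$, we placed the optimum of $\Wmax$ only between $1/8$ and $c_n$. It would be interesting to find this trade-off and to learn whether equivariance remains free along it.

\appendix

\section{Omitted Proofs in Section~\ref{sec:equi}}

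\subsection{Proof of Lemma~\ref{lem:orbit}}\label{app:orbit}

All cohomology has coefficients in $\mathbb F_2$. We use three standard facts \citep{hatcher2002,milnor1974}.
\begin{enumerate}
\item[(F1)] The cohomology of the classifying space $B\Gamma=(\RR P^\infty)^d$ is a polynomial ring on $d$ generators of degree one. The line bundle of a nontrivial real character of $\Gamma$ has nonzero first Stiefel--Whitney class.
\item[(F2)] The top Stiefel--Whitney class is natural, is multiplicative under direct sums, and vanishes if the bundle has a nowhere zero section.
\item[(F3)] If $\Omega$ is a free $(N-1)$-connected $\Gamma$-complex, then the classifying map $\Omega/\Gamma\to B\Gamma$ is $N$-connected. It therefore induces an injection on cohomology in degrees at most $N$.
\end{enumerate}

\begin{proof}
The case $r=0$ is Brouwer's theorem, so assume $r\ge1$. Let $\bar G$ and $\bar\psi$ be the orbit averages of $G$ and $\psi$. From now on we use only that $\bar G$ is continuous and $\Gamma$-invariant. We may thus identify $K$, by a homeomorphism, with the closed unit ball $D\subset\RR^p$. Define
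\[
V=\Big\{v\in(\RR^r)^\Gamma:\sum_\gamma v_\gamma=0\Big\},
\qquad
S(\omega,y)=\big(\psi(\gamma\omega,y)-\bar\psi(\omega,y)\big)_{\gamma\in\Gamma}\in V .
\]
The map $S$ is equivariant when $\Gamma$ acts on $V$ by translating the index.

Suppose that $S$ and $y-\bar G$ have no common zero. By compactness, this remains true if we multiply $\bar G$ by a constant slightly smaller than one. So we may assume that $\bar G$ takes values in the interior of $D$. Put $B=\Omega/\Gamma$ and $X=B\times D$. The open sets
\[
X_1=\{S\ne0\},\qquad X_2=\{y\ne\bar G(\omega,y)\}
\]
cover $X$, and $X_2$ contains $B\times\partial D$.

\paragraph{Step 1}
The representation $V$ has dimension $\nu=(2^d-1)r\le N$ and consists of $r$ copies of each nontrivial character. By (F1) and (F2), the top class of its bundle over $B\Gamma$ is a product of nonzero linear forms, hence nonzero. By (F3), the top class $w\in H^\nu(B)$ of the bundle $\Omega\times_\Gamma V\to B$ is nonzero. The map $S$ is a section of the pullback of this bundle to $X$, and it has no zero on $X_1$. By (F2), $w\times1$ restricts to zero on $X_1$. It is therefore the image of a class $\xi_1\in H^\nu(X,X_1)$.

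\paragraph{Step 2}
Let $\xi_2\in H^p(X,X_2)$ be the pullback of the generator of $H^p(\RR^p,\RR^p\setminus\{0\})$ under $y-\bar G$. For $\theta\in[0,1]$, the map $y-\theta\bar G$ has no zero on $B\times\partial D$. Hence $\xi_2$ restricts to $1\times\iota\in H^p(X,B\times\partial D)$, where $\iota$ generates $H^p(D,\partial D)$.

\paragraph{Step 3}
The product $\xi_1\smile\xi_2$ lies in $H^{\nu+p}(X,X_1\cup X_2)=0$. By naturality of the relative cup product, its image in $H^{\nu+p}(X,B\times\partial D)$ is $w\times\iota$. This class is nonzero by the K\"unneth formula, a contradiction.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:benefits}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Regard the scores in Algorithm~\ref{alg:net} as functions $h_j(a;s,x)$, and define
\[
\Phi(s,x)=\tau\sum_j\ln\sum_{a\in\Aa_j}\exp\big(h_j(a;s,x)/\tau\big)-\sum_i\lambda_iu_i(x).
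\]
All scores vanish at $(0,0)$, so $\Phi(0,0)\le\tau n\ln M=\delta/2$. At $s=1$ we have $h_j(a)=\lambda_ju_j(a,x_{-j})$, so $\Phi(1,x)\ge\sum_i\lambda_i\Ee_i(x,u)$ for every product strategy $x$.

Fix an iteration $s$. Each $x_j$ is nonnegative with total mass $s$. Let $\varphi(\theta)=\Phi(s+\theta,x+\theta q)$ for $\theta\in[0,1/L]$. Primes denote derivatives in $\theta$.

\paragraph{Step 1}
We bound $\varphi'(0)$. For $j\ne l$, write
\[
u_i[j]=u_i(q_j,x_{-j}),\qquad u_i[j,l]=u_i(q_j,q_l,x_{-\{j,l\}})\in[0,s^{n-2}].
\]
The gradient of the $j$-th log-sum-exp term with respect to $h_j$ is $q_j$. Therefore
\[
\varphi'(0)=\sum_j\langle q_j,h_j'\rangle-\sum_j\sum_i\lambda_iu_i[j],
\]
where
\[
\langle q_j,h_j'\rangle=\sum_i\lambda_iu_i[j]+\sum_{l\ne j}\Big(s\lambda_ju_j[j,l]-(1-s)\sum_{i\ne j}\lambda_iu_i[j,l]\Big).
\]
The terms $u_i[j]$ cancel. We collect the other terms by $i$ and keep only the negative terms with $l=i$:
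\begin{align*}
\varphi'(0)&=\sum_i\lambda_i\Big(s\sum_{l\ne i}u_i[i,l]-(1-s)\sum_{j\ne i}\sum_{l\ne j}u_i[j,l]\Big)\\
&\le(2s-1)\sum_i\lambda_i\sum_{l\ne i}u_i[i,l]
\ \le\ (n-1)s^{n-2}(2s-1)_+\ =:\ \beta(s).
\end{align*}

\paragraph{Step 2}
We bound $\varphi''$. Fix $j$ and $a\in\Aa_j$, and put
\[
A(\theta)=\lambda_ju_j\big(a,(x+\theta q)_{-j}\big),\qquad
B(\theta)=\sum_{i\ne j}\lambda_iu_i\big(a,(x+\theta q)_{-j}\big).
\]
These functions and their derivatives are nonnegative. All masses are at most one, so multilinearity gives
\[
A+B\le1,\qquad A'+B'\le n-1,\qquad A''+B''\le(n-1)(n-2).
\]
Since $h_j(a)=(s+\theta)A-(1-s-\theta)B$, we obtain $|h_j'(a)|\le n$ and $h_j''(a)\le2(n-1)+(n-1)(n-2)\le n^2$.

The second derivative of the $j$-th log-sum-exp term is $\EE[h_j'']+\operatorname{Var}(h_j')/\tau$, with moments taken under the softmax distribution at $\theta$. The last term of $\Phi$ has nonpositive second derivative. As $\tau\le1$, we get $\varphi''\le n(n^2+n^2/\tau)\le2n^3/\tau$.

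\paragraph{Step 3}
By Taylor's theorem, the iteration increases $\Phi$ by at most $\beta(s)/L+n^3/(\tau L^2)$. The function $\beta$ is nondecreasing, so its left Riemann sum is at most its integral $c_n$. Hence the output satisfies
\[
\sum_i\lambda_i\Ee_i(x,u)\le\frac\delta2+c_n+\frac{n^3}{\tau L}\le c_n+\delta ,
\]
which is \eqref{eq:weighted}.

\paragraph{Step 4}
The map $x(u,\lambda)$ is continuous. Induction over the iterations shows that $x(\rho u,\lambda)=\rho x(u,\lambda)$. Uniform weights $\lambda$ now give the first consequence.

For the second, let $Z=\Delta[n]$ with the trivial action, and set
\[
g(u,\lambda)=x(u,\lambda),\qquad
T(u,\lambda)=\Pi_Z\Big(\lambda+\big(\Ee_i(x(u,\lambda),u)\big)_{i\in[n]}\Big).
\]
This approximator is equivariant and has latent dimension $n-1$. By \eqref{eq:proj}, every fixed point satisfies $\max_i\Ee_i=\sum_i\lambda_i\Ee_i$, which is at most $c_n+\delta$ by \eqref{eq:weighted}.
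\end{proof}

\subsection{Proof of Lemma~\ref{lem:logit}}

\begin{proof}
Assume $m_n=M$, and let $\tau=\epsilon/\ln M$. The space $Z=\prod_{i<n}\Delta\Aa_i$ has dimension $k^*$ and carries the natural action of $\Gg$. Define
\[
g(u,z)=\big(z,\ \softmax(u_n(\cdot,z)/\tau)\big),\qquad
T(u,z)_i=\softmax\big(u_i(\cdot,g(u,z)_{-i})/\tau\big)\quad(i<n).
\]
Both maps are continuous and equivariant. At a fixed point, each player's strategy maximizes her payoff plus $\tau$ times its entropy. The entropy lies in $[0,\ln M]$, so her exploitability is at most $\epsilon$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:dimension}}\label{app:dimension}

\begin{proof}
Let $f=(Z,T,g)$ have latent dimension $k\le k^*-1$, and assume $m_n=M$.

\paragraph{Step 1}
We construct the encodings. Let $H_i\subset\RR^{\Aa_i}$ be the space of vectors with coordinate sum zero. For $i<n$, choose an injective linear map $J_i:H_i\to H_n$. Let $\Omega$ be the unit sphere of the $k^*$-dimensional space
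\[
\Big\{(\omega_1,\dots,\omega_n)\in\prod_iH_i:\ \omega_n=\sum_{i<n}J_i\omega_i\Big\}.
\]
With the antipodal action, $\Omega$ is a free $(k^*-2)$-connected $\ZZ_2$-complex. Because the maps $J_i$ are injective, every $\omega\in\Omega$ has at least two nonzero blocks.

Let $r_i=\frac12(\max\omega_i-\min\omega_i)$, which is positive exactly when $\omega_i\ne0$. Let $r_*>0$ be the second largest of $r_1,\dots,r_n$, counted with multiplicity. Define
\[
\beta_i^\omega(a)=\frac{\omega_i(a)-\frac12(\max\omega_i+\min\omega_i)}{\max\{r_i,\,r_*/2\}}\in[-1,1],
\qquad
w_i=(r_i-r_*/2)_+ .
\]
These quantities are continuous in $\omega$. The functions $\beta_i^\omega$ are odd in $\omega$ and the weights $w_i$ are even. At least two weights are positive. If $w_i>0$, then $\beta_i^\omega(a)=1$ for some action $a$.

\paragraph{Step 2}
We construct the games. For $t\in[0,1]$, let $b_i(a)=t+(1-t)\beta_i^\omega(a)$ and
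\[
u_i^{\omega,t}(a_1,\dots,a_n)=\frac12+\frac12\,b_i(a_i)\,\frac{\sum_{j\ne i}w_jb_j(a_j)}{\sum_{j\ne i}w_j}\in[0,1].
\]
The denominators are positive, so the game is continuous in $(\omega,t)$. For $z\in Z$, let $\bar b_i$ be the mean of $b_i(a_i)$ under $g(u^{\omega,t},z)_i$, and put
\[
\bar b(\omega,z,t)=\frac{\sum_iw_i\bar b_i}{\sum_iw_i},
\qquad
\eta(\omega,z,t)=\min\{\bar b(\omega,z,t),\ \bar b(-\omega,z,t)\}.
\]
At $t=1$ we have $\eta=1$. At $t=0$ we have $u^{-\omega,0}=u^{\omega,0}$, so the two readouts coincide and $\bar b(-\omega,z,0)=-\bar b(\omega,z,0)$. Thus $\eta\le0$ at $t=0$.

\paragraph{Step 3}
Apply Lemma~\ref{lem:orbit} with $d=1$, $N=k^*-1$, $r=k$, $K=Z\times[0,1]$, and
\[
\psi(\omega,z,t)=T(u^{\omega,t},z),\qquad
G(\omega,z,t)=\Big(T(u^{\omega,t},z),\ \Pi_{[0,1]}\big(t+\tfrac12-\eta(\omega,z,t)\big)\Big).
\]
At the resulting point, both coordinates of $G$ agree at $\omega$ and $-\omega$. Therefore
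\[
T(u^{\omega,t},z)=T(u^{-\omega,t},z)=z,\qquad t=\Pi_{[0,1]}\big(t+\tfrac12-\eta\big).
\]
If $\eta<1/2$, the last equation forces $t=1$. If $\eta>1/2$, it forces $t=0$. Both contradict Step 2, so $\eta=1/2$. Replacing $\omega$ by $-\omega$ if necessary, we have an output $\sigma=g(u^{\omega,t},z)\in f(u^{\omega,t})$ with $\bar b=1/2$.

Choose a player $i$ with $w_i>0$ and $\bar b_i\le1/2$. The weighted mean of $\bar b_j$ over $j\ne i$ is then at least $1/2$. Player $i$ has an action $a$ with $b_i(a)=1$, so
\[
\Ee_i(\sigma,u^{\omega,t})\ge\frac12\,(1-\bar b_i)\cdot\frac12\ge\frac18 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

We begin with a game on bit strings. Identify $\Gamma=\ZZ_2^d$ with $\{0,1\}^d$. Let $\lcp(a,b)\in\{0,\dots,d\}$ be the length of the longest common prefix of $a$ and $b$. The \emph{level} of $a$ is $\lev(a)=\lcp(a,\mathbf 0)$.

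For a threshold $h\in[d]$, define a game $v^h$ in which every player has action set $\Gamma$. If exactly one unordered pair $\{i,j\}$ of distinct players maximizes $\lcp(a_i,a_j)$, and this maximum is at least $h$, then players $i$ and $j$ receive $1$. All other payoffs are $0$. Adding the same string to all actions does not change the payoffs.

For a product strategy $\sigma$ of this game, let
\[
F_i(h)=\PP_{a\sim\sigma_i}[\lev(a)<h],\qquad F(h)=(F_i(h))_{i\in[n]},\qquad \bar F(h)=\frac1n\sum_iF_i(h).
\]
Also define, for $p\in[0,1]^n$,
\[
Q(p)=n-2+\sum_i\prod_{j\ne i}p_j-2(n-1)\prod_jp_j .
\]

\begin{lemma}\label{lem:spread}
Suppose that $\bar F(\ell)=\ell/(d+1)$ for all $\ell\in[d]$. If $h$ maximizes $Q(F(h))$ over $[d]$, then
\[
\frac1n\sum_i\big(v_i^h(\mathbf 0,\sigma_{-i})-v_i^h(\sigma)\big)\ge c_n-\frac{n^2}{d+1}.
\]
\end{lemma}

\begin{proof}
Draw $a\sim\sigma$. For each of the $d+1$ levels, the players' probabilities of that level sum to $n/(d+1)$. By independence, the probability that two players have equal levels is at most
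\[
(d+1)\cdot\frac12\Big(\frac n{d+1}\Big)^2=\frac{n^2}{2(d+1)} .
\]
Let $\nu$ be the number of players of level at least $h$. Let $Y=0$ if $\nu=0$, let $Y=n-1$ if $\nu=1$, and let $Y=n-2$ if $\nu\ge2$. Put $D=\sum_i\big(v_i^h(\mathbf 0,a_{-i})-v_i^h(a)\big)$.

Suppose the levels are distinct. Then $\lcp(a_i,a_j)=\min\{\lev(a_i),\lev(a_j)\}$ for $i\ne j$. The total payoff is thus $0$ if $\nu\le1$, and it is always at most $2$. If player $i$ deviates to $\mathbf 0$, the unique pair with the longest common prefix consists of $i$ and her opponent of highest level. So she receives $1$ whenever some opponent has level at least $h$. This shows that $D\ge Y$.

If the levels are not distinct, we still have $D\ge-2\ge Y-(n+1)$. Moreover,
\[
\PP[\nu=0]=\prod_jF_j(h),\qquad \PP[\nu=1]=\sum_i\prod_{j\ne i}F_j(h)-n\prod_jF_j(h),
\]
so $\EE Y=n-2+\PP[\nu=1]-(n-2)\PP[\nu=0]=Q(F(h))$. Hence
\begin{equation}\label{eq:gain}
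\EE D\ge Q(F(h))-\frac{n^2(n+1)}{2(d+1)} .
\end{equation}

It remains to bound the maximum of $Q$. Extend $F$ to $[0,d+1]$ by linear interpolation, noting that $F_i(0)=0$ and $F_i(d+1)=1$. The harmonic mean of $F_1,\dots,F_n$, taken to be $0$ when a coordinate vanishes, moves continuously from $0$ to $1$. So there is a real $h_0$ with $\sum_i1/F_i(h_0)=2n$. The geometric mean is at least the harmonic mean, and therefore
\[
Q(F(h_0))=n-2+\Big(\sum_i\frac1{F_i(h_0)}-2(n-1)\Big)\prod_jF_j(h_0)\ge n-2+2\cdot2^{-n}=nc_n .
\]
Choose $h_1\in[d]$ with $|h_1-h_0|\le1$. The coordinates of $F$ are nondecreasing and their sum has slope $n/(d+1)$, so $\|F(h_1)-F(h_0)\|_1\le n/(d+1)$. On $[0,1]^n$,
\[
\Big|\frac{\partial Q}{\partial p_i}\Big|=\Big|\sum_{l\ne i}(1-2p_l)\prod_{j\ne i,l}p_j\Big|\le n-1 .
\]
Thus $Q(F(h))\ge Q(F(h_1))\ge nc_n-n(n-1)/(d+1)$. With \eqref{eq:gain}, this gives
\[
\frac{\EE D}{n}\ge c_n-\frac{n^2+3n-2}{2(d+1)}\ge c_n-\frac{n^2}{d+1},
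\]
where the last step uses $3n-2\le n^2$ for $n\ge2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $f=(Z,T,g)$. Put $N=(2^d-1)(k+nd)$ in case (a) and $N=0$ in case (b). In both cases $m\ge(N+1)2^d$.

\paragraph{Step 1}
We construct the encodings. Let $\Omega$ be the join of $N+1$ copies of the discrete space $\Gamma$. A point of $\Omega$ is a formal sum $\omega=\bigoplus_{j=0}^Nw_j\gamma_j$, where $w$ is a probability vector, $\gamma_j\in\Gamma$, and $\gamma_j$ is ignored when $w_j=0$. The group $\Gamma$ acts freely by translating all $\gamma_j$, and $\Omega$ is $(N-1)$-connected \citep{matousek2003}.

For each player, label $(N+1)2^d$ of her actions by the pairs $(j,a)\in\{0,\dots,N\}\times\Gamma$. Assign to the action $(j,a)$ the distribution
\[
\phi_\omega(j,a)=\frac{w_j}{\max w}\,\delta_{a+\gamma_j}+\Big(1-\frac{w_j}{\max w}\Big)\mathrm{Unif}(\Gamma),
\]
where $\delta_b$ is the point mass at $b$. Assign $\mathrm{Unif}(\Gamma)$ to every unlabeled action. Then $\phi_\omega$ is continuous in $\omega$, and $\phi_{\gamma\omega}$ is the translate of $\phi_\omega$ by $\gamma$. For every $\omega$, some action is assigned $\delta_{\mathbf 0}$, namely $(j,\gamma_j)$ with $w_j$ maximal.

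\paragraph{Step 2}
We construct the games. For $t\in[0,1]^d$, let $R_t$ be the Markov operator on $\Gamma$ that resets bit $\ell$ to zero with probability $t_\ell$, independently for each $\ell$. For $\mu\in\Delta[d]$, let $v^\mu=\sum_h\mu_hv^h$. Define a game in $\Uu$ by
\[
u_i^{\omega,t,\mu}(\alpha_1,\dots,\alpha_n)=v_i^\mu\big(R_t\phi_\omega(\alpha_1),\dots,R_t\phi_\omega(\alpha_n)\big).
\]
Let $K=Z\times[0,1]^d\times\Delta[d]$. For $y=(z,t,\mu)\in K$, put $x=g(u^{\omega,t,\mu},z)$ and decode it as
\[
\sigma_i(\omega,y)=\sum_{\alpha\in\Aa_i}x_i(\alpha)\,R_t\phi_\omega(\alpha)\in\Delta\Gamma .
\]
By multilinearity and $R_t\delta_{\mathbf 0}=\delta_{\mathbf 0}$,
\begin{equation}\label{eq:decode}
\Ee_i(x,u^{\omega,t,\mu})\ge v_i^\mu(\mathbf 0,\sigma_{-i})-v_i^\mu(\sigma).
\end{equation}
From now on, $F$ and $\bar F$ refer to the profile $\sigma(\omega,y)$.

\paragraph{Step 3}
We find a point at which the approximator acts symmetrically. Define
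\begin{align*}
\psi(\omega,y)&=\Big(T(u^{\omega,t,\mu},z),\ \big(F_i(h)\big)_{i\in[n],\,h\in[d]}\Big)\in\RR^{k+nd},\\
G(\omega,y)&=\Big(T(u^{\omega,t,\mu},z),\ \ \Pi_{[0,1]^d}\big(t+(\bar F(\ell)-\tfrac{\ell}{d+1})_{\ell}\big),\ \ \Pi_{\Delta[d]}\big(\mu+(Q(F(h)))_{h}\big)\Big)\in K .
\end{align*}
We claim that there is a point $(\omega,y)$ with
\begin{equation}\label{eq:point}
G(\omega,y)=y\qquad\text{and}\qquad\psi(\gamma\omega,y)=\psi(\omega,y)\quad\text{for all }\gamma\in\Gamma .
\end{equation}

In case (a), apply Lemma~\ref{lem:orbit}. The value $G(\omega,y)$ depends on $\omega$ only through $\psi(\omega,y)$. So $G$ is constant on the orbit provided by the lemma, and there it equals its average $y$.

In case (b), we have $\Omega=\Gamma$. Let $\rho\in\Gg$ translate each player's labeled actions by $\gamma$ and fix the unlabeled ones. Then $u^{\gamma\omega,t,\mu}=\rho u^{\omega,t,\mu}$ and $\phi_{\gamma\omega}(\rho_i\alpha)=\phi_\omega(\alpha)$. Since $f$ is equivariant with invariant latents, the update and the decoded profile are the same at $\gamma\omega$ as at $\omega$. Thus the second condition in \eqref{eq:point} holds everywhere. The first follows from Brouwer's theorem for any fixed $\omega$.

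\paragraph{Step 4}
At a point satisfying \eqref{eq:point}, we show by induction that $\bar F(\ell)=\ell/(d+1)$ for $\ell=0,\dots,d$. This is clear for $\ell=0$. Assume it for $\ell-1$.

Suppose $\bar F(\ell)>\ell/(d+1)$. Then \eqref{eq:proj} gives $t_\ell=1$, so bit $\ell$ is always zero and level $\ell-1$ has probability zero. Hence $\bar F(\ell)=\bar F(\ell-1)<\ell/(d+1)$, a contradiction.

Suppose $\bar F(\ell)<\ell/(d+1)$. Then $t_\ell=0$. Let $\gamma$ be the string whose only nonzero bit is bit $\ell$. Translation by $\gamma$ commutes with $R_t$ and preserves $v^\mu$, so $u^{\gamma\omega,t,\mu}=u^{\omega,t,\mu}$. The readout $x$ is therefore the same for both encodings, and $\sigma_i(\gamma\omega,y)$ is $\sigma_i(\omega,y)$ with bit $\ell$ flipped. By \eqref{eq:point}, these two distributions give the prefix $0^\ell$ the same probability. So $\sigma_i(\omega,y)$ gives equal probability to the prefixes $0^\ell$ and $0^{\ell-1}1$. Averaging over $i$ and using $\ell\le d$, we get
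\[
1-\bar F(\ell)=\frac{1-\bar F(\ell-1)}2=\frac{d+2-\ell}{2(d+1)}\le1-\frac{\ell}{d+1},
\]
again a contradiction. This completes the induction.

\paragraph{Step 5}
By \eqref{eq:point}, $z$ is a fixed point of $T(u^{\omega,t,\mu},\cdot)$, so $x\in f(u^{\omega,t,\mu})$. By \eqref{eq:proj}, $\mu$ is supported on the maximizers of $Q(F(h))$. By Step 4, Lemma~\ref{lem:spread} applies to each of them. Averaging over $\mu$ and using \eqref{eq:decode}, we conclude that
\[
\frac1n\sum_i\Ee_i(x,u^{\omega,t,\mu})\ge c_n-\frac{n^2}{d+1}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
The upper bounds used below are attained by equivariant approximators, and the lower bounds hold for all approximators. So the argument covers both classes.

The first statement is Lemma~\ref{lem:logit} together with Theorem~\ref{thm:dimension}.

For the second, Theorem~\ref{thm:upper} bounds the infima by $c_n$. For each fixed $d$, condition (a) of Theorem~\ref{thm:barrier} holds for all large $m$, because $k=o(m)$. Letting $d\to\infty$ gives the limit.

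For the third, the case $\epsilon>c_n$ is Theorem~\ref{thm:upper}. If $\epsilon<c_n$, fix $d$ with $n^2/(d+1)<c_n-\epsilon$. Theorem~\ref{thm:barrier} forces $k>4^{-d}m-nd$, and Lemma~\ref{lem:logit} shows that $k=(n-1)(m-1)$ suffices.
\end{proof}

\end{document}
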